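# Exact formulas for the Mordukhovich subdifferential of optimal value functions of parametric convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal value of a convex program is usually a nonconvex function of the coefficients. The standard calculus bounds its Mordukhovich subdifferential only from above, by the gradients of the Lagrangian at the primal–dual solutions. We determine which of these gradients are subgradients, for convex programs in finitely many variables with a $C^1$ parameter, a perturbed right-hand side and a perturbed linear cost. No constraint qualification and no assumption on the solution map are needed. When the constraint operator is linear and its whole matrix is perturbed, the answer is a count of face dimensions, which for semidefinite programs is the Barvinok–Pataki rank bound, and the classical upper estimate equals the symmetric subdifferential. With the right-hand side and the cost frozen, our formula remains an upper estimate if the solution set is nonempty and bounded and a metric qualification condition holds. It remains an equality for semialgebraic data and almost all frozen values, and for conic programs with nonzero optimal value regarded as functions of the matrix.

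**Keywords** Optimal value functions · Mordukhovich subdifferential · Metric qualification conditions · Faces of convex sets · Linear and semidefinite programming

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C22 · 90C25 · 90C31

## 1 Introduction

A basic task of sensitivity analysis is to compute generalized derivatives of an *optimal value function* $\mu(x)=\inf\{\varphi(x,y)\mid y\in F(x)\}$ from the solutions and multipliers of the problem. For the *Mordukhovich subdifferential*, the standard answer is the inclusion

$$\partial_M\mu(\bar x)\subset E(\bar x):=\bigcup_{\bar y\in M(\bar x)}\big\{x^*\mid (x^*,0)\in\partial_M\varphi(\bar x,\bar y)+N_M((\bar x,\bar y);\operatorname{Gr}F)\big\},\tag{1.1}$$

where $M$ is the solution map. For closed data in Asplund spaces and an inner semicompact solution map, Mordukhovich, Nam and Yen [15, Theorem 7] proved (1.1) under normal qualification and normal compactness conditions. Huong, An and Xu [11, Theorem 4.3] replaced these by a weaker *metric qualification condition* of the type studied by Ngai and Théra [16].

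In [11, Section 4.3], this estimate is contrasted with the equality available when $\varphi$ and $F$ are convex in $(x,y)$ jointly. Without joint convexity, equality has usually required differentiability of the objective and special stability of the solution map, as in [15, Theorem 7(iii)]. Joint convexity is generally lost once a parameter multiplies a decision variable. Thus even a linear program with a perturbed matrix is covered only by the estimate.

For linear and convex programs, Mills [13], Williams [20] and Gol'shtein [10] computed the directional derivative of $\mu$ when the primal and dual solution sets are nonempty and bounded; see also [4, Chapter 4]. Perturbations of the matrix of a linear program were studied further in [5, 9]. More recently, directional versions of (1.1) were obtained in [1, 12]. Bolte, Pauwels and Traoré [3] showed that, for qualified definable problems, the multiplier formula gives the correct derivative at almost every time along curves. To our knowledge, these works do not identify the elements of $E(\bar x)$ that belong to $\partial_M\mu(\bar x)$ at a given degenerate parameter.

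We answer this question for programs that are convex in a finite-dimensional decision variable. The model case is

$$\mu(A,b,c)=\inf_{y\in\mathbb R^n}\{f(y)+\langle c,y\rangle+g(b-Ay)\},$$

where $f$ and $g$ are arbitrary proper lower semicontinuous convex functions on $\mathbb R^n$ and $\mathbb R^m$. Here $E$ consists of the vectors $(-\lambda y^T,\lambda,y)$, where $(y,\lambda)$ is a primal–dual solution. Theorem 4.1 states that, wherever $\mu$ is finite, $\partial_M\mu$ consists exactly of those vectors for which

$$\kappa_f(y,A^T\lambda-c)+\kappa_g(b-Ay,\lambda)\le m.\tag{1.2}$$

The integers $\kappa_f$ and $\kappa_g$ are face dimensions determined by $f$ and $g$ separately. For a linear program in standard form, (1.2) says that $y$ has at most $m$ nonzero entries. For a semidefinite program, it says that the rank $r$ of $y$ satisfies $r(r+1)/2\le m$.

A dual count describes the upper subdifferential $-\partial_M(-\mu)$, and every primal–dual solution passes at least one of the two tests. Hence, in the model case,

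$$E=\partial_M\mu\,\cup\,\big(-\partial_M(-\mu)\big).$$

So the right-hand side of (1.1) is itself an exact formula, for Mordukhovich's *symmetric subdifferential*.

The necessity of (1.2) rests on the classical dimension count for extreme points of sections of convex sets, due to Dubins [8], Barvinok [2] and Pataki [17]. Our main contribution is its sufficiency. A solution that passes the count, extreme or not, is a limit of unique solutions of nearby problems whose multipliers converge to the prescribed multiplier. The proof combines an augmented Lagrangian with Rockafellar's description of convex subdifferentials by limits of gradients [18, Theorem 25.6].

Section 2 collects the tools. Section 3 proves a general formula that allows nonlinear constraints. Section 4 evaluates it for fully perturbed matrices, for linear and semidefinite programs with structured perturbations, and for analytic convex inequalities. Section 5 treats problems in which $b$ and $c$ are fixed. Infinite-dimensional decision spaces and problems nonconvex in $y$ are not covered.

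## 2 Preliminaries

We follow the notation of [11]. Let $X$ be an Asplund space and let $\psi:X\to\overline{\mathbb R}$ be finite at $\bar x$. The *Fréchet subdifferential* $\partial_F\psi(\bar x)$ consists of all $x^*\in X^*$ with

$$\psi(x)\ge\psi(\bar x)+\langle x^*,x-\bar x\rangle-o(\|x-\bar x\|).$$

It is empty at points where $\psi$ is infinite. The *Mordukhovich subdifferential* $\partial_M\psi(\bar x)$ consists of the weak\* limits of sequences $x_k^*\in\partial_F\psi(x_k)$ with $x_k\to\bar x$ and $\psi(x_k)\to\psi(\bar x)$. Applied to an indicator function $\delta_\Omega$, these definitions give the normal cones $N_F$ and $N_M$. The *singular subdifferential* $\partial_M^\infty\psi(\bar x)$ consists of all $x^*$ with $(x^*,0)\in N_M((\bar x,\psi(\bar x));\operatorname{epi}\psi)$.

As in [14, Section 1.3], the *upper subdifferential* is $\partial_M^+\psi:=-\partial_M(-\psi)$, and the *symmetric subdifferential* is $\partial_M\psi\cup\partial_M^+\psi$. For convex objects we write $\partial$ and $N$, and $f^*$ denotes the conjugate of $f$.

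Two sets $C,D\subset X$ satisfy the *metric qualification condition* at $\bar p\in C\cap D$ if, for some $a>0$,

$$d(p,C\cap D)\le a\,d(p,C)+a\,d(p,D)\quad\text{for all }p\text{ near }\bar p.\tag{Q$_1$}$$

**Proposition 2.1** (See [11, Propositions 3.1 and 3.3, and the proof of Proposition 3.6]) *Let closed subsets $C,D$ of an Asplund space satisfy $(Q_1)$ at $\bar p$. For $p\in C\cap D$ near $\bar p$, each $\zeta\in N_F(p;C\cap D)$ is a sum of elements of $N_M(p;C)$ and $N_M(p;D)$ whose norms do not exceed $a\|\zeta\|$.*

We now define the integers in (1.2). Let $f$ be a proper lower semicontinuous convex function on $\mathbb R^n$.

**Definition 2.1** For $s\in\partial f(y)$, put

$$L_f(y):=\{\xi\in\mathbb R^n\mid f\text{ is finite and affine on }[y-t\xi,y+t\xi]\text{ for some }t>0\}.$$

The *face dimension* $\kappa_f(y,s)$ is the least value of $\liminf_k\dim L_f(y_k)$ over all sequences $(y_k,s_k)\to(y,s)$ with $s_k\in\partial f(y_k)$. Constant sequences are allowed.

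**Lemma 2.1** *If $s\in\partial f(y)$, then $L_f(y)$ and $L_{f^*}(s)$ are orthogonal linear subspaces. In particular, $\kappa_f(y,s)+\kappa_{f^*}(s,y)\le n$.*

*Proof* If $\xi\in L_f(y)$, the subgradient inequality forces the slope of $f$ along $\xi$ to equal $\langle s',\xi\rangle$ for every $s'\in\partial f(y)$. Hence

$$L_f(y)=\{\xi\mid y\pm t\xi\in\partial f^*(s)\text{ for some }t>0\},$$

which is a subspace because $\partial f^*(s)$ is convex. Likewise, $e\in L_{f^*}(s)$ means that $s\pm te\in\partial f(y)$ for some $t>0$. For such $\xi$ and $e$ we get $\langle s+te,\xi\rangle=\langle s,\xi\rangle$. $\square$

*Example 2.1* For $f=\delta_{\mathbb R^n_+}$, the number $\kappa_f(y,s)$ counts the nonzero entries of $y$. For the indicator of the positive semidefinite cone, $L_f(y)$ consists of the symmetric matrices whose range lies in that of $y$. Rank is lower semicontinuous, so $\kappa_f(y,s)=r(r+1)/2$ with $r=\operatorname{rank}y$.

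In general $\kappa_f$ depends on $s$. Let $f$ be the indicator of the convex hull of the points $(0,0,\pm1)$ and the arc $\{(\tau,\tau^2,0)\mid 0\le\tau\le1\}$. Then $\dim L_f(0)=1$, and the extreme points near $0$ are the points of the arc with $\tau>0$. At such a point $(2\tau,-1,0)$ is a normal, and every normal $s$ satisfies $s_1+2\tau s_2=0$. Thus $\kappa_f(0,(0,-1,0))=0$, whereas $\kappa_f(0,(-1,0,0))=1$.

**Lemma 2.2** (Cf. [18, Theorem 25.6]) *Let $\Psi$ be a proper lower semicontinuous convex function on a Euclidean space, and let $\bar w$ be an extreme point of $\operatorname{argmin}\Psi$. There are $e_k\to0$ such that $\Psi+\langle e_k,\cdot\rangle$ has a unique minimizer $w_k$, and $w_k\to\bar w$.*

*Proof* Let $B$ be the closed unit ball centered at $\bar w$ and put $q:=(\Psi+\delta_B)^*$. This function is finite and convex, and $\bar w$ is an extreme point of $\partial q(0)=B\cap\operatorname{argmin}\Psi$. By the cited theorem, $\partial q(0)$ is the convex hull of the compact set of limits of gradients $\nabla q(-e_k)$ with $e_k\to0$. So $\bar w$ is itself such a limit.

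The point $w_k:=\nabla q(-e_k)$ is the unique minimizer of $\Psi+\langle e_k,\cdot\rangle$ on $B$. For large $k$ it is interior to $B$, and by convexity it is then the unique global minimizer. $\square$

## 3 Basic solutions and subgradients of the optimal value function

Throughout the rest of the paper, $U$ is an Asplund space, $f$ and $g$ are proper lower semicontinuous convex functions on $\mathbb R^n$ and $\mathbb R^m$, and $h:U\times\mathbb R^n\to\mathbb R^m$ is of class $C^1$. We assume that

$$y\mapsto-\langle\lambda,h(u,y)\rangle\ \text{ is convex for all }u\in U\text{ and }\lambda\in\operatorname{dom}g^*.\tag{C}$$

This is automatic if $h$ is affine in $y$. For $x=(u,b,c)\in X:=U\times\mathbb R^m\times\mathbb R^n$, consider

$$\min_{y\in\mathbb R^n}\ \Phi_x(y):=f(y)+\langle c,y\rangle+g(b-h(u,y)).\tag{P}$$

Let $\mu(x)$ be the optimal value. Let $M(x)$ be the solution set, taken to be empty if $\mu(x)$ is infinite. The Lagrangian is

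$$\ell_x(y,\lambda):=f(y)+\langle c,y\rangle+\langle\lambda,b-h(u,y)\rangle-g^*(\lambda),\qquad\lambda\in\operatorname{dom}g^*.$$

Since $\Phi_x(y)=\sup_\lambda\ell_x(y,\lambda)$, the objective is lower semicontinuous in $(x,y)$ and convex in $(y,b)$. The set $S(x)$ of *primal–dual solutions* consists of the pairs $(y,\lambda)$ such that

$$s:=D_yh(u,y)^*\lambda-c\in\partial f(y)\quad\text{and}\quad\lambda\in\partial g(z),\quad\text{where }z:=b-h(u,y).\tag{3.1}$$

The letters $s$ and $z$ keep this meaning below. The gradient of the Lagrangian with respect to $x$ is

$$\Xi_u(y,\lambda):=\big(-D_uh(u,y)^*\lambda,\ \lambda,\ y\big).$$

*Remark 3.1* To compare with [11], take $(y,z)$ as the decision variable and put

$$\varphi(x,y,z):=f(y)+\langle c,y\rangle+g(z),\qquad F(x):=\{(y,z)\mid h(u,y)+z=b\}.\tag{3.2}$$

Direct calculation gives $E(x)=\Xi_u(S(x))$. The sets $\operatorname{epi}\varphi$ and $\operatorname{Gr}F\times\mathbb R$ always satisfy $(Q_1)$, because a point of the first can be moved into the intersection by replacing $b$ with $h(u,y)+z$. So the gap in (1.1) found below is not caused by a failure of qualification.

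**Lemma 3.1** *The following assertions hold.*

(i) *If $(y,\lambda)\in S(x)$, then $y\in M(x)$ and $\ell_x(\cdot,\lambda)\ge\mu(x)$.*

(ii) *If $(y_k,\lambda_k)\in S(x_k)$ and $(x_k,y_k,\lambda_k)\to(x,y,\lambda)$, then $(y,\lambda)\in S(x)$ and $\mu(x_k)\to\mu(x)$.*

(iii) *If $M(\bar x)$ is nonempty and bounded, then the sets $\{y\mid\Phi_x(y)\le\mu(\bar x)+1\}$ are uniformly bounded for $x$ near $\bar x$.*

*Proof* (i) By (3.1), $y$ minimizes the convex function $\ell_x(\cdot,\lambda)\le\Phi_x$, and $\ell_x(y,\lambda)=\Phi_x(y)$.

(ii) The graphs of $\partial f$ and $\partial g$ are closed. Lower semicontinuity and the inequality $f(y_k)\le f(y)+\langle s_k,y_k-y\rangle$ give $f(y_k)\to f(y)$. The same applies to $g$.

(iii) Fix $\bar y\in M(\bar x)$. All sublevel sets of $\Phi_{\bar x}$ are bounded [18, Corollary 8.7.1]. Hence $\Phi_{\bar x}>\mu(\bar x)+1$ on some sphere centered at $\bar y$.

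Suppose that $x_k\to\bar x$ and that points $y_k$ outside this sphere satisfy $\Phi_{x_k}(y_k)\le\mu(\bar x)+1$. Let $w_k$ be the point where $[\bar y,y_k]$ meets the sphere. We may assume that $w_k\to w$. For each $\lambda\in\operatorname{dom}g^*$ and all large $k$, convexity gives

$$\ell_{x_k}(w_k,\lambda)\le\max\{\ell_{x_k}(\bar y,\lambda),\ell_{x_k}(y_k,\lambda)\}\le\mu(\bar x)+1.$$

Letting $k\to\infty$ and then taking the supremum over $\lambda$, we get $\Phi_{\bar x}(w)\le\mu(\bar x)+1$, a contradiction. $\square$

Under the hypothesis of (iii), lower semicontinuity of $\Phi$ gives three further facts.

- The set $M(x)$ is nonempty and compact when $x$ is near $\bar x$ and $\mu(x)<\mu(\bar x)+1$.
- The epigraph of $\mu$ is closed near $(\bar x,\mu(\bar x))$.
- If $x_k\to\bar x$ and $\limsup_k\Phi_{x_k}(y_k)\le\mu(\bar x)$, then $\{y_k\}$ is bounded and its cluster points lie in $M(\bar x)$.

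We first compute the Fréchet subdifferential. When the primal and dual solution sets are nonempty and bounded, the result is the one suggested by Gol'shtein's formula [10].

**Theorem 3.1** *Let $\mu$ be finite at $\bar x=(\bar u,\bar b,\bar c)$. If $M(\bar x)$ is a singleton, then $\partial_F\mu(\bar x)=\Xi_{\bar u}(S(\bar x))$. Otherwise $\partial_F\mu(\bar x)=\emptyset$.*

*Proof* Let $(u^*,\lambda,y)\in\partial_F\mu(\bar x)$. Since $\mu(\bar u,\bar b,\bar c-e)=-\Phi_{\bar x}^*(e)$, we have

$$\Phi_{\bar x}^*(e)\le\Phi_{\bar x}^*(0)+\langle y,e\rangle+o(\|e\|).$$

Thus the convex function $\Phi_{\bar x}^*$ is differentiable at $0$, and $M(\bar x)=\partial\Phi_{\bar x}^*(0)=\{y\}$.

Put $z:=\bar b-h(\bar u,y)$. For all $(u,y',z')$,

$$\mu(u,h(u,y')+z',\bar c)\le f(y')+\langle\bar c,y'\rangle+g(z'),$$

with equality at $(\bar u,y,z)$. Therefore

$$f(y')+\langle\bar c,y'\rangle+g(z')-\mu(\bar x)\ge\langle u^*,u-\bar u\rangle+\langle\lambda,h(u,y')+z'-\bar b\rangle-o\big(\|(u,y',z')-(\bar u,y,z)\|\big).$$

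Varying $u$ alone gives $u^*=-D_uh(\bar u,y)^*\lambda$. Varying $y'$ alone and then $z'$ alone gives (3.1).

Conversely, let $M(\bar x)=\{y\}$ and $(y,\lambda)\in S(\bar x)$, and put $x^*:=\Xi_{\bar u}(y,\lambda)$. If $x^*\notin\partial_F\mu(\bar x)$, there are $\varepsilon>0$, $x_k=(u_k,b_k,c_k)\to\bar x$ and $y_k$ with

$$\Phi_{x_k}(y_k)<\mu(\bar x)+\langle x^*,x_k-\bar x\rangle-\varepsilon\|x_k-\bar x\|.$$

Lemma 3.1(iii) gives $y_k\to y$. Using Lemma 3.1(i) and the $C^1$ smoothness of $h$, we obtain

$$\begin{aligned}\Phi_{x_k}(y_k)&\ge\ell_{\bar x}(y_k,\lambda)+\langle c_k-\bar c,y_k\rangle+\langle\lambda,b_k-\bar b-h(u_k,y_k)+h(\bar u,y_k)\rangle\\&\ge\mu(\bar x)+\langle x^*,x_k-\bar x\rangle-o(\|x_k-\bar x\|).\end{aligned}$$

This is a contradiction. $\square$

The next proposition is the key step. Changing the cost alone can isolate a solution near a given extreme one, but it may move the multipliers far away or destroy them. We prevent this by adjusting the right-hand side at the same time.

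**Proposition 3.1** *Let $(y,\lambda)\in S(x)$, and let $y$ be an extreme point of $M(x)$. There are $x_k\to x$ and $(y_k,\lambda_k)\in S(x_k)$ such that $(y_k,\lambda_k)\to(y,\lambda)$ and $M(x_k)=\{y_k\}$.*

*Proof* Write $x=(u,b,c)$ and consider the proper lower semicontinuous convex function

$$\Psi(y',b'):=\Phi_{(u,b',c)}(y')-\langle\lambda,b'-b\rangle+\tfrac12\|b'-b\|^2.$$

By Lemma 3.1(i),

$$\Psi(y',b')\ge\ell_x(y',\lambda)+\tfrac12\|b'-b\|^2\ge\mu(x)+\tfrac12\|b'-b\|^2.$$

Hence $\operatorname{argmin}\Psi=M(x)\times\{b\}$, and $(y,b)$ is an extreme point of this set. By Lemma 2.2, there are $(e_k,e_k')\to0$ such that $\Psi(y',b')+\langle e_k,y'\rangle+\langle e_k',b'\rangle$ has a unique minimizer $(y_k,b_k)$, with $(y_k,b_k)\to(y,b)$. Put

$$x_k:=(u,b_k,c+e_k),\qquad\lambda_k:=\lambda-(b_k-b)-e_k'.$$

Fixing $b'=b_k$ shows that $M(x_k)=\{y_k\}$.

In the variables $y'$ and $z':=b'-h(u,y')$, the function just minimized is $f(y')+g(z')$ plus a $C^1$ function. The gradient of the latter at the minimizer is

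$$\big(c+e_k-D_yh(u,y_k)^*\lambda_k,\ -\lambda_k\big).$$

Fermat's rule now gives $(y_k,\lambda_k)\in S(x_k)$. $\square$

**Definition 3.1** A pair $(y,\lambda)\in S(\bar x)$ is *basic* if it is a limit of pairs $(y_k,\lambda_k)\in S(x_k)$ such that $x_k\to\bar x$ and $y_k$ is an extreme point of $M(x_k)$. The set of basic pairs is denoted by $S_0(\bar x)$.

**Theorem 3.2** *At every point $\bar x=(\bar u,\bar b,\bar c)$ where $\mu$ is finite,*

$$\partial_M\mu(\bar x)=\Xi_{\bar u}(S_0(\bar x)).$$

*Proof* By Theorem 3.1, an element of $\partial_M\mu(\bar x)$ is a weak\* limit of vectors $\Xi_{u_k}(y_k,\lambda_k)$, where $x_k\to\bar x$, $(y_k,\lambda_k)\in S(x_k)$ and $M(x_k)=\{y_k\}$. The last two components are finite-dimensional, so $(y_k,\lambda_k)$ converges to some $(y,\lambda)$. This pair is basic by Lemma 3.1(ii), and the weak\* limit equals $\Xi_{\bar u}(y,\lambda)$.

Conversely, let $(y,\lambda)$ be basic. By Proposition 3.1 and a diagonal choice, the sequence in Definition 3.1 can be taken with $M(x_k)=\{y_k\}$. Then $\Xi_{u_k}(y_k,\lambda_k)\in\partial_F\mu(x_k)$ by Theorem 3.1, and $\mu(x_k)\to\mu(\bar x)$ by Lemma 3.1(ii). These subgradients converge in norm to $\Xi_{\bar u}(y,\lambda)$. $\square$

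When $h$ is linear in $y$, basic pairs can be recognized without solving any perturbed problem.

**Proposition 3.2** *Let $h(u,y)=A(u)y$. A pair $(y,\lambda)\in S(\bar x)$ is basic if and only if there are sequences $u_k\to\bar u$, $(y_k,s_k)\to(y,s)$ in $\operatorname{Gr}\partial f$, and $(z_k,\lambda_k)\to(z,\lambda)$ in $\operatorname{Gr}\partial g$ such that*

$$\big[\xi\in L_f(y_k),\ A(u_k)\xi\in L_g(z_k)\big]\implies\xi=0.\tag{3.3}$$

*Proof* Given three such convergent sequences, put $b_k:=A(u_k)y_k+z_k$ and $c_k:=A(u_k)^T\lambda_k-s_k$. Then $x_k:=(u_k,b_k,c_k)\to\bar x$ and $(y_k,\lambda_k)\in S(x_k)$. Conversely, every sequence $(y_k,\lambda_k)\in S(x_k)$ with $(x_k,y_k,\lambda_k)\to(\bar x,y,\lambda)$ arises in this way.

The minimizer $y_k$ fails to be extreme in $M(x_k)$ exactly when $\Phi_{x_k}$ is finite and affine on a nontrivial segment centered at $y_k$. A sum of convex functions is affine on a segment if and only if each summand is. Hence extremality of $y_k$ is equivalent to (3.3). $\square$

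## 4 Explicit representations

### 4.1 Perturbation of the whole matrix

Here $U=\mathbb R^{m\times n}$ and $h(A,y)=Ay$, while $f$ and $g$ are arbitrary proper lower semicontinuous convex functions.

**Theorem 4.1** *Let $\mu$ be finite at $\bar x=(A,b,c)$. With $s=A^T\lambda-c$ and $z=b-Ay$, one has*

$$\partial_M\mu(\bar x)=\{(-\lambda y^T,\lambda,y)\mid(y,\lambda)\in S(\bar x),\ \kappa_f(y,s)+\kappa_g(z,\lambda)\le m\},\tag{4.1}$$

$$\partial_M^+\mu(\bar x)=\{(-\lambda y^T,\lambda,y)\mid(y,\lambda)\in S(\bar x),\ \kappa_{f^*}(s,y)+\kappa_{g^*}(\lambda,z)\le n\},\tag{4.2}$$

$$\partial_M\mu(\bar x)\cup\partial_M^+\mu(\bar x)=E(\bar x).\tag{4.3}$$

*Proof* [*Proof of (4.1)*] Condition (3.3) says that the matrix $A_k$ induces an injective map from $L_f(y_k)$ to $\mathbb R^m/L_g(z_k)$. This implies

$$\dim L_f(y_k)+\dim L_g(z_k)\le m.\tag{4.4}$$

Hence every basic pair satisfies the inequality in (4.1).

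Conversely, that inequality provides sequences in $\operatorname{Gr}\partial f$ and $\operatorname{Gr}\partial g$, converging to $(y,s)$ and $(z,\lambda)$, that satisfy (4.4). For fixed $k$, the matrices violating (3.3) form an algebraic set, which is proper by (4.4). Choose $A_k$ outside this set with $\|A_k-A\|<1/k$. Then $(y,\lambda)$ is basic by Proposition 3.2, and Theorem 3.2 gives (4.1).

[*Proof of (4.2)*] The negative of the dual optimal value is

$$\mu^\circ(A,b,c):=\inf_\lambda\{g^*(\lambda)-\langle b,\lambda\rangle+f^*(A^T\lambda-c)\}.$$

This is a problem of the same type, with functions $(g^*,f^*)$ and data $(-A^T,-c,-b)$. Its primal–dual solutions are the pairs $(\lambda,y)$ with $(y,\lambda)\in S(A,b,c)$. By (4.1) and a linear change of variables, $-\partial_M\mu^\circ$ is given by the right-hand side of (4.2) wherever $\mu^\circ$ is finite.

We must still compare $\mu^\circ$ with $-\mu$, since duality gaps may occur. Let

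$$\Omega:=\{(A,b,c)\mid b\in\operatorname{int}(A\operatorname{dom}f+\operatorname{dom}g)\}.$$

This set is open, because an interior point of a convex set is interior to the convex hull of finitely many of its points. On $\Omega$, Fenchel duality [18, Corollary 31.2.1] gives $-\mu=\mu^\circ$.

Neither function has a Fréchet subgradient outside $\Omega$. Indeed, if $\partial_F(-\mu)(A,b,c)\ne\emptyset$, then $\mu(A,\cdot,c)<+\infty$ near $b$, so the point lies in $\Omega$. Now let $\partial_F\mu^\circ(x)\ne\emptyset$. By Theorem 3.1, there is $(y,\lambda)\in S(x)$, and $\lambda$ is the only dual solution. If $x\notin\Omega$, take a nonzero normal $\nu$ to $A\operatorname{dom}f+\operatorname{dom}g$ at $b=Ay+z$. Then $A^T\nu\in N(y;\operatorname{dom}f)$ and $\nu\in N(z;\operatorname{dom}g)$. Thus $(y,\lambda+\nu)\in S(x)$, contradicting uniqueness.

So $-\mu$ and $\mu^\circ$ have the same Fréchet subgradients, and the same values wherever such subgradients exist. If $S(\bar x)\ne\emptyset$, their values also agree at $\bar x$, and (4.2) follows. If $S(\bar x)=\emptyset$, both sides of (4.2) are empty, by Theorem 3.1 for $\mu^\circ$ and Lemma 3.1(ii).

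[*Proof of (4.3)*] By Lemma 2.1, the four face dimensions in (4.1) and (4.2) add up to at most $n+m$. Hence every pair in $S(\bar x)$ satisfies at least one of the two inequalities. Remark 3.1 completes the proof. $\square$

In particular, (1.1) is an equality in this setting if and only if every primal–dual solution satisfies (1.2).

### 4.2 Linear and semidefinite programs with structured perturbations

Let $K$ be the product of the cones of positive semidefinite matrices of orders $n_1,\dots,n_q$. We identify its span with $\mathbb R^n$ by means of the trace inner product. For $y\in K$, let $r(y)$ be the vector of the ranks of its blocks. Let $U=\mathbb R^p$, let $A:U\to\mathbb R^{m\times n}$ be real analytic, and consider

$$\mu(u,b,c)=\inf\{\langle c,y\rangle\mid A(u)y=b,\ y\in K\}.$$

Thus $f=\delta_K$, $g=\delta_{\{0\}}$ and $h(u,y)=A(u)y$. Define the finite set

$$\mathcal R:=\{r(y)\mid y\in K,\ A(u)\text{ is injective on }L_f(y)\text{ for some }u\in U\}.$$

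It depends only on the family $A(\cdot)$ and not on the reference point.

If every matrix occurs in the family, then $r\in\mathcal R$ means $\sum_ir_i(r_i+1)/2\le m$. For linear programs, where all $n_i=1$, the condition $r(y)\in\mathcal R$ means that the columns of $A(u)$ indexed by the support of $y$ are linearly independent for at least one $u$.

**Theorem 4.2** *If $\mu$ is finite at $\bar x=(\bar u,\bar b,\bar c)$, then*

$$\partial_M\mu(\bar x)=\{\Xi_{\bar u}(y,\lambda)\mid(y,\lambda)\in S(\bar x),\ r(y)\in\mathcal R\}.\tag{4.5}$$

*If, in addition, $M(\bar x)$ is nonempty and bounded, then*

$$\partial_M^\infty\mu(\bar x)=\{(-D_uh(\bar u,y)^*\nu,\nu,0)\mid y\in M(\bar x),\ r(y)\in\mathcal R,\ A(\bar u)^T\nu\in N(y;K)\}.\tag{4.6}$$

*Proof* [*Proof of (4.5)*] Shrinking the ranges of the blocks of $y$ shrinks $L_f(y)$. Hence $\mathcal R$ is closed under lowering ranks. If $(y,\lambda)$ is basic, the sequence in Proposition 3.2 satisfies $r(y_k)\in\mathcal R$, and $r(y)\le r(y_k)$ for large $k$. So $r(y)\in\mathcal R$.

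Conversely, let $(y,\lambda)\in S(\bar x)$ and $r(y)\in\mathcal R$. The connected analytic group $G:=\prod_iSO(n_i)$ acts by conjugation. It preserves $\operatorname{Gr}\partial f$, and it acts transitively on the subspaces $L_f(y')$ with $r(y')=r(y)$.

Fix a basis $\{\xi_j\}$ of $L_f(y)$. The Gram determinant of the vectors $A(u)(Q\cdot\xi_j)$, taken to be $1$ if $y=0$, is analytic in $(u,Q)\in U\times G$. It is not identically zero, because $r(y)\in\mathcal R$. It is therefore nonzero along some sequence $(u_k,Q_k)\to(\bar u,I)$. Proposition 3.2 applies with $(y_k,s_k)=(Q_k\cdot y,Q_k\cdot s)$ and $(z_k,\lambda_k)=(0,\lambda)$. Theorem 3.2 gives (4.5).

[*Proof of (4.6)*] The epigraph of $\mu$ is locally closed at $(\bar x,\mu(\bar x))$. By [19, Proposition 8.7 and Theorem 8.9], $\partial_M^\infty\mu(\bar x)$ consists of the limits of $t_kx_k^*$, where $t_k\downarrow0$, $x_k^*\in\partial_M\mu(x_k)$, $x_k\to\bar x$ and $\mu(x_k)\to\mu(\bar x)$.

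For such a sequence, write $x_k^*=\Xi_{u_k}(y_k,\lambda_k)$ as in (4.5). Then $t_k\lambda_k$ converges to some $\nu$. Along a subsequence, $y_k\to y\in M(\bar x)$, and so $r(y)\in\mathcal R$. Multiply the inclusion $A(u_k)^T\lambda_k-c_k\in N(y_k;K)$ by $t_k$ and pass to the limit. This proves "$\subset$".

For the converse, take $y$ and $\nu$ as in (4.6) and write $A:=A(\bar u)$. Let $w_k$ minimize over $K$ the function

$$w\mapsto\langle\bar c,w\rangle+\|w-y\|^2-k\langle\nu,Aw-\bar b\rangle+\tfrac k2\|Aw-\bar b\|^2.$$

The last two terms are nonnegative on $K$, and the minimum is at most $\langle\bar c,y\rangle$. Hence $\{w_k\}$ is bounded and $Aw_k\to\bar b$. Every cluster point $w$ is feasible and satisfies $\langle\bar c,w\rangle+\|w-y\|^2\le\langle\bar c,y\rangle$. Thus $w_k\to y$. Put

$$\lambda_k:=k\nu-k(Aw_k-\bar b),\qquad c_k:=\bar c+2(w_k-y).$$

Optimality of $w_k$ gives $A^T\lambda_k-c_k\in N(w_k;K)$.

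Form $y_k$ by keeping only the $r_i(y)$ largest eigenvalues in the $i$th block of $w_k$, for every $i$. Then $y_k\to y$, $r(y_k)\in\mathcal R$ and $N(w_k;K)\subset N(y_k;K)$. By (4.5),

$$\Xi_{\bar u}(y_k,\lambda_k)\in\partial_M\mu(\bar u,Ay_k,c_k).$$

These parameters converge to $\bar x$, and their optimal values $\langle c_k,y_k\rangle$ converge to $\mu(\bar x)$. Since $\lambda_k/k\to\nu$, division by $k$ proves "$\supset$". $\square$

*Example 4.1* Let $K=\mathbb R^3_+$, let both rows of $A\in\mathbb R^{2\times3}$ equal $(1,1,1)$, and take $b=(1,1)$ and $c=0$. The solution set is a triangle, and the multipliers form the line $\lambda_1+\lambda_2=0$. The estimate (1.1) uses the whole triangle. If only $b$ and $c$ are perturbed, $\partial_M\mu$ uses its three vertices. If the whole matrix is perturbed as well, $\partial_M\mu$ uses its three edges, and the remaining points give only upper subgradients.

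*Example 4.2* For the max-cut relaxation, $K$ is the positive semidefinite cone of order $m$, and $Ay=\operatorname{diag}y$ is fixed. Write $y=VV^T$, where $V$ has $r$ independent columns and has rows $v_i^T$. Then $A$ is injective on $L_f(y)$ exactly when the matrices $v_iv_i^T$ span the symmetric matrices of order $r$. Such a $V$ exists exactly when $r(r+1)/2\le m$. So the Barvinok–Pataki bound describes $\partial_M\mu(b,c)$ although the constraint operator is never perturbed.

### 4.3 Analytic convex inequalities

Let $f_0,\dots,f_q$ be $C^1$ functions on $U\times\mathbb R^n$ that are convex and real analytic in $y$. The program

$$\min\{f_0(u,y)+b_0+\langle c,y\rangle\mid f_i(u,y)+b_i\le0,\ i=1,\dots,q\}$$

is (P) with $f=0$, $h=-(f_0,\dots,f_q)$ and $g(z)=z_0+\delta_{\mathbb R^q_-}(z_1,\dots,z_q)$. Condition (C) holds.

For $I\subset\{1,\dots,q\}$, let $W_I(u)$ consist of the directions $\xi$ such that, on every line parallel to $\xi$, the function $f_0(u,\cdot)$ is affine and each $f_i(u,\cdot)$ with $i\in I$ is constant.

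**Theorem 4.3** *Let $(y,\lambda)\in S(\bar x)$, and let $I$ be the set of constraints active at $y$. Then $\Xi_{\bar u}(y,\lambda)\in\partial_M\mu(\bar x)$ if and only if $W_I(u_k)=\{0\}$ for some sequence $u_k\to\bar u$.*

*Proof* The map $\Xi_{\bar u}$ is injective, so by Theorem 3.2 the inclusion means that $(y,\lambda)$ is basic.

Take a sequence as in Definition 3.1. For large $k$, the constraints outside $I$ are inactive at $y_k$. Hence $\Phi_{x_k}$ is finite and affine near $y_k$ along each direction in $W_I(u_k)$. Extremality of $y_k$ forces $W_I(u_k)=\{0\}$.

Conversely, given such $u_k$, put $b_k:=z+h(u_k,y)$ and $c_k:=D_yh(u_k,y)^*\lambda$. Then $x_k\to\bar x$ and $(y,\lambda)\in S(x_k)$, with the same active set. On a segment in $M(x_k)$ centered at $y$, the function $f_0(u_k,\cdot)$ is affine. Each active constraint attains its maximum over the segment at the center, so it is constant there.

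By analyticity these properties extend to the whole line. By convexity they extend to all parallel lines [18, Theorem 8.8]. The direction of the segment therefore lies in $W_I(u_k)=\{0\}$, and $y$ is extreme in $M(x_k)$. $\square$

## 5 Problems with a fixed right-hand side and cost

We return to the general problem (P), freeze $(b,c)$, and put

$$v(u):=\mu(u,b,c),\qquad\Gamma(u):=\{-D_uh(u,y)^*\lambda\mid(y,\lambda)\in S_0(u,b,c)\}.$$

Basic pairs are still those of Definition 3.1, so the criteria of Section 4 apply. The metric qualification condition is now a real assumption. Under it, the estimate of [11, Theorem 4.3(ii)] can be restricted to basic pairs.

**Theorem 5.1** *Let $M(\bar u,b,c)$ be nonempty and bounded. For the data (3.2) with $(b,c)$ frozen, suppose that $\operatorname{epi}\varphi$ and $\operatorname{Gr}F\times\mathbb R$ satisfy $(Q_1)$ at $(\bar u,y,b-h(\bar u,y),v(\bar u))$ for every solution $y$. Then $\partial_Mv(\bar u)\subset\Gamma(\bar u)$.*

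*Proof* Let $u_k^*\in\partial_Fv(u_k)$ converge weak\* to $u^*$, with $u_k\to\bar u$ and $v(u_k)\to v(\bar u)$. By Lemma 3.1(iii), the set $M(u_k,b,c)$ has an extreme point $y_k$ for large $k$. We may assume that $y_k\to y\in M(\bar u,b,c)$.

Every point $(u,y',z',\alpha)$ of $\operatorname{epi}\varphi\cap(\operatorname{Gr}F\times\mathbb R)$ satisfies $\alpha\ge v(u)$. Hence $(u_k^*,0,0,-1)$ is a Fréchet normal to this intersection at $(u_k,y_k,z_k,v(u_k))$. These normals form a bounded sequence.

Decompose them by Proposition 2.1. The summand normal to $\operatorname{Gr}F\times\mathbb R$ has the form

$$-\big(D_uh(u_k,y_k)^*\lambda_k,\ D_yh(u_k,y_k)^*\lambda_k,\ \lambda_k,\ 0\big),$$

with $\{\lambda_k\}$ bounded. The other summand is normal to the convex set $\operatorname{epi}\varphi$. This means that $u_k^*=-D_uh(u_k,y_k)^*\lambda_k$ and $(y_k,\lambda_k)\in S(u_k,b,c)$. For a cluster point $\lambda$ of $\{\lambda_k\}$, the pair $(y,\lambda)$ is basic and $u^*=-D_uh(\bar u,y)^*\lambda$. $\square$

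For semialgebraic data and almost all $(b,c)$, both hypotheses can be dropped and equality holds at every parameter. We work in a fixed o-minimal structure on the real field, of which the semialgebraic sets are the basic example. We use the following standard facts [6].

- Definable families of nonempty sets have definable selections.
- A definable set of positive measure has interior points.
- A definable map is $C^1$ outside a closed null set.
- In a definable family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.

Arguments of the following kind are familiar in generic semialgebraic optimization; see [7]. Lower semicontinuity is not assumed, which matters because $\mu$ may lack it.

**Lemma 5.1** *Let $\psi:\mathbb R^p\times\mathbb R^q\to\overline{\mathbb R}$ be definable and put $\psi_w:=\psi(\cdot,w)$. For almost every $w$, at every $u$ where $\psi_w$ is finite,*

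$$\partial_M\psi_w(u)=\{u^*\mid(u^*,w^*)\in\partial_M\psi(u,w)\text{ for some }w^*\}.$$

*Proof* *Step 1.* For a definable set $G$ with fibers $G_w$, one has $(\operatorname{cl}G)_w=\operatorname{cl}(G_w)$ for almost every $w$. Otherwise, on some open set there are continuous functions $\pi(w)\in(\operatorname{cl}G)_w$ and $\delta(w)>0$ with $d(\pi(w),G_w)\ge\delta(w)$. A sequence in $G$ converging to a point $(\pi(w_0),w_0)$ contradicts this inequality.

Apply this to the set $G$ of tuples $(u,\psi(u,w),u^*,w^*,w)$ with $(u^*,w^*)\in\partial_F\psi(u,w)$. Since such $u^*$ belong to $\partial_F\psi_w(u)$, we obtain "$\supset$".

*Step 2.* Let $u(\cdot)$ and $u^*(\cdot)$ be definable maps on an open cube $W$ with $u^*(w)\in\partial_F\psi_w(u(w))$. Put $\alpha(w):=\psi(u(w),w)$. We claim that

$$\big(u^*(w),\ \nabla\alpha(w)-Du(w)^Tu^*(w)\big)\in\partial_F\psi(u(w),w)\quad\text{for almost every }w\in W.\tag{5.1}$$

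For each $j\in\mathbb N$, choose a definable function $\delta_j>0$ such that, whenever $\|u'-u(w)\|<\delta_j(w)$,

$$\psi(u',w)\ge\alpha(w)+\langle u^*(w),u'-u(w)\rangle-\tfrac1j\|u'-u(w)\|.$$

For almost every $w_0$, the maps $u,u^*,\alpha$ are $C^1$ near $w_0$, and every $\delta_j$ is continuous at $w_0$. Each of these inequalities then holds on a neighborhood of $(u(w_0),w_0)$. The first two terms on the right form a $C^1$ function whose gradient at that point is the vector in (5.1). Since $u(\cdot)$ is locally Lipschitz and $j$ is arbitrary, the claim follows.

*Step 3.* Suppose that "$\subset$" fails on a set of positive measure. On some open cube $W$ we can then choose definable $u(w)$ and $u^*(w)\in\partial_M\psi_w(u(w))$ that violate it, with $u$, $u^*$ and $\alpha$ bounded.

For $t\in(0,1)$, choose $u_t(w)$ and $u_t^*(w)\in\partial_F\psi_w(u_t(w))$, definably in $(w,t)$, and put $\alpha_t(w):=\psi(u_t(w),w)$. We make the choice so that $u_t$, $u_t^*$ and $\alpha_t$ lie within $t$ of $u$, $u^*$ and $\alpha$, respectively.

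The components of $(u_t,\alpha_t)$ are uniformly bounded. On lines parallel to the coordinate axes, they have a uniformly bounded number of intervals of monotonicity. Hence

$$\sup_t\int_W\big(\|\nabla\alpha_t\|+\|Du_t\|\big)\,dw<\infty.$$

By Fatou's lemma, for almost every $w$ the Fréchet subgradients (5.1) corresponding to $t=1/k$ have a convergent subsequence. Its limit belongs to $\partial_M\psi(u(w),w)$ and has first component $u^*(w)$. This contradicts the choice of $u^*(w)$. $\square$

Applying the lemma to $\mu$ with $w=(b,c)$ and using Theorem 3.2, we obtain the following result.

**Theorem 5.2** *Let $U=\mathbb R^p$, and let the data $f,g,h$ of (P) be definable in one o-minimal structure. For almost every $(b,c)$, the equality $\partial_Mv(u)=\Gamma(u)$ holds at every $u$ where $v$ is finite.*

We close with the classical setting in which only the matrix of a conic program varies. Here neither definability nor genericity is required.

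**Theorem 5.3** *Let $K\subset\mathbb R^n$ be a closed convex cone, fix $b$ and $c$, and put*

$$v(A):=\inf\{\langle c,y\rangle\mid Ay=b,\ y\in K\},\qquad A\in\mathbb R^{m\times n}.$$

*If $v(\bar A)$ is finite and nonzero, then*

$$\partial_Mv(\bar A)=\{-\lambda y^T\mid(y,\lambda)\in S(\bar A,b,c),\ \kappa_{\delta_K}(y,\bar A^T\lambda-c)\le m\}.$$

*Proof* The hypothesis implies $b\ne0$. Since $K$ is a cone, every $(y,\lambda)\in S(A,b,c)$ satisfies $\langle s,y\rangle=0$, and hence

$$\langle b,\lambda\rangle=\langle c,y\rangle=v(A).\tag{5.2}$$

We also use the following observation. If $y$ is feasible for $A$ and $1+\langle e,y\rangle>0$, then $y/(1+\langle e,y\rangle)$ is feasible for $A+be^T$.

[*Proof of "$\subset$"*] Let $B\in\partial_Fv(A)$ with $\alpha:=v(A)\ne0$, and put $\sigma:=\operatorname{sign}\alpha$. If a minimizing sequence satisfies $\|y_k\|\to\infty$, then $e_k:=\sigma y_k/(2\|y_k\|^2)\to0$ and

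$$\limsup_kv(A+be_k^T)\le\frac{\alpha}{1+\sigma/2}<\alpha.$$

This contradicts Fréchet subdifferentiability, so a solution $y$ exists. For small $e$ we have $v(A+be^T)\le\alpha/(1+\langle e,y\rangle)$, which gives $B^Tb=-\alpha y$. Thus the solution is unique, and it is nonzero because $\alpha\ne0$.

If $\Delta y=0$, then $v(A\pm\Delta)\le\alpha$. So $B$ is orthogonal to all such matrices $\Delta$, that is, $B=-\lambda y^T$ for some $\lambda$. Each $y'\in K$ near $y$ is feasible for $A+(b-Ay')y'^T/\|y'\|^2$. The Fréchet inequality for this matrix yields

$$\langle c,y'-y\rangle\ge\langle A^T\lambda,y'-y\rangle-o(\|y'-y\|).$$

Hence $(y,\lambda)\in S(A,b,c)$.

Now let subgradients $-\lambda_ky_k^T\in\partial_Fv(A_k)$ converge, where $A_k\to\bar A$ and $v(A_k)\to v(\bar A)$. The products $\|\lambda_k\|\|y_k\|$ are bounded. By (5.2), both factors stay away from zero, so both are bounded. Any cluster point of $(y_k,\lambda_k)$ is basic, and Theorems 3.2 and 4.1 give the required bound.

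[*Proof of "$\supset$"*] Let $(y,\lambda)$ satisfy the stated conditions. By Theorems 4.1 and 3.1, there are $(A_k,b_k,c_k)\to(\bar A,b,c)$ and primal–dual solutions $(y_k,\lambda_k)\to(y,\lambda)$ such that $y_k$ is the only primal solution.

Choose invertible matrices $T_k\to I$ with $T_kb_k=b$. Replacing $(A_k,\lambda_k)$ by $(T_kA_k,T_k^{-T}\lambda_k)$, we may assume that $b_k=b$. By (5.2), for large $k$ we can put

$$e_k:=\frac{c-c_k}{\langle b,\lambda_k\rangle},\qquad A_k':=A_k+be_k^T,\qquad y_k':=\frac{y_k}{1+\langle e_k,y_k\rangle},$$

and $e_k\to0$. Then $(A_k')^T\lambda_k-c=A_k^T\lambda_k-c_k=s_k$, so $(y_k',\lambda_k)\in S(A_k',b,c)$.

Any solution $y'$ of the new problem is orthogonal to $s_k$. If it is near $y_k'$, then $y'/(1-\langle e_k,y'\rangle)$ is feasible for $A_k$ and orthogonal to $s_k$. This point therefore solves the problem with data $(A_k,b,c_k)$ and equals $y_k$, which forces $y'=y_k'$. By convexity, $y_k'$ is the unique solution.

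Theorem 3.1 now gives $-\lambda_k(y_k')^T\in\partial_Fv(A_k')$. Passing to the limit with Lemma 3.1(ii) completes the proof. $\square$

*Remark 5.1* Let $K=\mathbb R^2$, $m=1$, $b=1$ and $c=0$. Then $v=0$ near each $A\ne0$, so $\partial_Mv(A)=\{0\}$. However, there are no basic pairs, because $\kappa_{\delta_K}=2$. Thus the exceptional set in Theorem 5.2 and the condition $v(\bar A)\ne0$ in Theorem 5.3 cannot be omitted.

## References

1. Bai, K., Ye, J.J.: Directional subdifferential of the value function. arXiv:2211.12597 (2022)
2. Barvinok, A.I.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. 13, 189–202 (1995)
3. Bolte, J., Pauwels, E., Traoré, C.: The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503 (2026)
4. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
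5. De Wolf, D., Smeers, Y.: Generalized derivatives of the optimal value of a linear program with respect to matrix coefficients. European J. Oper. Res. 291, 491–496 (2021)
6. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497–540 (1996)
7. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 513–534 (2016)
8. Dubins, L.E.: On extreme points of convex sets. J. Math. Anal. Appl. 5, 237–244 (1962)
9. Freund, R.M.: Postoptimal analysis of a linear program under simultaneous changes in matrix coefficients. Math. Program. Study 24, 1–13 (1985)
10. Gol'shtein, E.G.: Theory of Convex Programming. American Mathematical Society, Providence (1972)
11. Huong, V.T., An, D.T.V., Xu, H.-K.: Subdifferentials of optimal value functions under metric qualification conditions. Preprint version
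12. Mao, W., Ye, J.J.: Directional subdifferentials of the value function in Asplund spaces. arXiv:2608.20241 (2026)
13. Mills, H.D.: Marginal values of matrix games and linear programs. In: Kuhn, H.W., Tucker, A.W. (eds.) Linear Inequalities and Related Systems, pp. 183–193. Princeton University Press, Princeton (1956)
14. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
15. Mordukhovich, B.S., Nam, N.M., Yen, N.D.: Subgradients of marginal functions in parametric mathematical programming. Math. Program. Ser. B 116, 369–396 (2009)
16. Ngai, H.V., Théra, M.: Metric inequality, subdifferential calculus and applications. Set-Valued Anal. 9, 187–216 (2001)
17. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. 23, 339–358 (1998)
18. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
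19. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
20. Williams, A.C.: Marginal values in linear programming. J. Soc. Indust. Appl. Math. 11, 82–94 (1963)
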